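# Recovering Planted Labels from Adversarially Corrupted Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $n$ hidden labels from random observations on $r$-tuples, after an adversary has deleted some observations and inserted others, which may outnumber the genuine ones. The setting includes hypergraph stochastic block models and planted constraint satisfaction problems over any finite alphabet. For every such model, all corruption budgets and each $2\le t\le r$, we give a variational formula $\mathcal E_t$ and a polynomial-time list-decoding algorithm whose error approaches $\mathcal E_t$ with $\widetilde O(n^{t/2})$ observations. We prove that $\mathcal E_r$ is the information-theoretic limit. Under the sparse LPN assumption, no polynomial-time algorithm improves on $\mathcal E_t$ with $n^{(t+1)/2-\epsilon}$ observations, provided that the model has a large enough constant rate of background noise. For the remaining models we prove a matching low-degree bound. As a consequence, in a sparse and noisy two-community hypergraph, efficient algorithms tolerate $2\lceil r/2\rceil-1$ inserted hyperedges per planted one, whereas unrestricted algorithms tolerate $2^{r-1}-1$.

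## 1 Introduction

Many inference tasks ask for the labels of items that are observed only in small groups. Community detection in hypergraphs [1] and planted constraint satisfaction problems (CSPs) [2] are the standard models. In applications, part of the data may be removed or fabricated. Once fabricated observations form a majority, a single estimate cannot be reliable. One then asks for a short list of estimates, from which a few verified labels select a good one [3].

For graphs, efficient algorithms are known to withstand a small constant fraction of corrupted edges [4, 5]. Much less is known for groups of size $r\ge3$. Meister and Valiant [6] showed that a class of planted CSPs can be solved in the presence of an adversarial majority, but they need about $n^r$ observations. Algorithms for general semirandom CSPs [7–9] need about $n^{r/2}$ observations to run in polynomial time. They also return an assignment of high value, which may be unrelated to the planted one when the corruption is heavy.

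This leaves a basic question open. *Given a planted model, a number of observations and a corruption budget, what is the smallest error achievable in polynomial time?*

**Contributions:** We first identify the information-theoretic limit for every model and all budgets. It is the last term of a sequence of variational formulas $\mathcal E_2\ge\dots\ge\mathcal E_r$. Second, we give one algorithm that attains $\mathcal E_t$ from $\widetilde O(n^{t/2})$ observations, with no restriction on where the adversary places its tuples. Third, we show by a reduction from sparse learning parity with noise (LPN) that both the constant $\mathcal E_t$ and the exponent are optimal. The reduction requires sufficient background noise. Without that requirement we prove only a bound against low-degree tests.

**Related works:** Feldman et al. [2] showed that about $n^{t/2}$ clauses suffice for an uncorrupted planted CSP, where $t$ is the lowest order at which the model has a nonzero correlation, and gave a matching bound for statistical algorithms. For corrupted graphs, [4] bounds the error without identifying its optimal value. The algorithm of [5] works down to the Kesten–Stigum threshold, a low-degree regime that we do not treat. In [6] and [7] the tuples remain random and the adversary controls the responses. Anderson et al. [8] certify near-optimal assignments in several semirandom models. To our knowledge, no earlier work determines the optimal error, or the optimal tolerable corruption, for general planted models between $n$ and $n^{r/2}$ observations.

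Limited independence is known to govern the *refutation* of random CSPs [10, 11], and recent work extends this to non-uniform marginals [12, 13]. Hiding a signal by matching its low-order moments is also a standard source of hardness in robust statistics [14]. We show that, after conditioning on a suitable partition of the items, this is the only obstacle to robust recovery.

Our algorithm uses the cut decomposition of Frieze and Kannan [15]. Regularity was used for list decoding by Jeronimo et al. [16]. We also use the minimax proof of the dense model theorem [17, 18] and the connection between refutation and Rademacher complexity [19]. Lemma 1 adapts the refutation arguments of [10, 19], and Lemma 4 is a variant of results that turn approximate limited independence into exact independence [20, 12, 13]. The reduction combines equations by cancelling shared variables, as in [21, 22], and uses rejection sampling in the spirit of [23].

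**Notations:** Let $[n]=\{1,\dots,n\}$. For $S\in[n]^r$ and a vector $x$ indexed by $[n]$, write $x_S=(x_{S_1},\dots,x_{S_r})$. For $T\subseteq[r]$, $S_T$ is the restriction of $S$ to the positions in $T$. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

## 2 Problem Formulation

**Setting:** Fix integers $q,r\ge2$, a finite response set $\mathcal Y$ and a kernel $W:[q]^r\times\mathcal Y\to[0,\infty)$. The hidden labeling $x\in[q]^n$ is arbitrary. An observation is a pair $(S,y)\in[n]^r\times\mathcal Y$. The clean data consist of independent counts
$$A^0(S,y)\sim\mathrm{Poisson}\big(m\,n^{-r}\,W(x_S,y)\big),$$
so $m$ sets the number of observations up to a constant factor. If $|\mathcal Y|=1$, this is a hypergraph block model. If $y$ encodes a constraint, it is a planted CSP. The kernel $W+b$, for a constant $b\ge0$, describes the same model with uniformly random background observations added.

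**Problem of interest:** An adversary sees $x$ and $A^0$. It deletes at most $\eta_-m$ observations and inserts at most $\eta_+m$ arbitrary ones. The budgets $\eta=(\eta_-,\eta_+)$ are any nonnegative constants, and $\eta+\gamma$ denotes $(\eta_-+\gamma,\eta_++\gamma)$. The estimator knows $(W,\eta,m)$, receives the corrupted counts $A$, and outputs a list of labelings.

**Performance metric:** The error of a list is the smallest fraction of items on which one of its members differs from $x$. An estimator *achieves* $e$ if its error is at most $e$ with high probability, uniformly over labelings and adversaries. It *fails at* $e$ if, for some distribution of $x$ and some adversary, its error exceeds $e$ with high probability.

A list of constant size can be reduced to one nearly best member, with any fixed confidence, using $O(1)$ random verified labels. Conversely, an estimator that uses $O(\log n)$ verified labels yields a list of polynomial size. Our results therefore also apply to semi-verified learning [3].

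## 3 Optimal Recovery Error

The formula describes an adversary that gives away a class for each item and hides the label within that class.

A *disguise* consists of a probability law $\sigma$ on $\mathcal C\times[q]$, where $\mathcal C$ is any finite set of classes, and a function $P:\mathcal C^r\times[q]^r\times\mathcal Y\to[0,\infty)$. Let $(C_1,X_1),\dots,(C_r,X_r)$ be independent with law $\sigma$. The disguise is *$t$-blind* if
$$\mathbb E[P(C,X,y)\mid C,X_T]=\mathbb E[P(C,X,y)\mid C]\qquad\text{for all }y\text{ and all }|T|\le t.$$
Its deletion cost, insertion cost and error are
$$\mathrm{cost}_\mp=\sum_y\mathbb E\big(P(C,X,y)-W(X,y)\big)_\mp,\qquad \mathrm{err}(\sigma)=1-\sum_{c}\max_{\ell\in[q]}\sigma(c,\ell).$$
Define
$$\mathcal E_t(W,\eta)=\lim_{\delta\downarrow0}\ \sup\big\{\mathrm{err}(\sigma):(\sigma,P)\text{ is }t\text{-blind},\ \mathrm{cost}_\pm\le\eta_\pm+\delta\big\}.\tag{1}$$
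The set is nonempty, since one may let the class equal the label and take $P=W$.

Our computational converse uses the usual hardness assumption for sparse noisy linear equations [24–26].

**Assumption 1 (Sparse LPN).** For every prime $Q$, arity $k\ge3$ and $\epsilon>0$, there is $\rho>0$ with the following property. Let $s\in\mathbb F_Q^N$ be uniform. A sample is $(I,\xi,v)$, where $I\in[N]^k$ and $\xi\in(\mathbb F_Q^*)^k$ are uniform. In the planted case, $v=\xi\cdot s_I$ with probability $\rho$, and $v$ is uniform otherwise. In the null case, $v$ is always uniform. Given $N^{k/2-\epsilon}$ independent samples, polynomial-size circuits distinguish the two cases with advantage $o(1)$.

**Theorem 1 (Fundamental limits).** Fix $W$, $\eta$ and $\gamma>0$, and let $m\to\infty$.

(a) There is a constant $C_0$ such that, if $m\ge C_0n$, an estimator with constant list size achieves $\mathcal E_r(W,\eta)+\gamma$. Conversely, for any $m$ and budgets $\eta+\gamma$, every estimator with list size $e^{o(n)}$ fails at $\mathcal E_r(W,\eta)-\gamma$.

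(b) Suppose Assumption 1 holds. Let $2\le t<r$ and $\epsilon>0$. There is $b_0$ such that the following holds for every constant $b\ge b_0$. If $m\le n^{(t+1)/2-\epsilon}$, then for the kernel $W+b$ and budgets $\eta+\gamma$, every polynomial-time estimator fails at $\mathcal E_t(W+b,\eta)-\gamma$.

*Proof sketch.* The adversary changes the intensity of the data from $W$ to $P$. If $P$ is $r$-blind, the data reveal nothing beyond the classes. If $P$ is $t$-blind, we encode the labels by uniform field elements. The non-constant Fourier terms of $P$ then involve more than $t$ items each, and each term can be simulated from noisy linear equations. Achievability follows by running the algorithm of Section 4 with an exhaustive test class. Complete proofs are in the supplementary material.

Let $m_t=n^{t/2}$ for even $t$ and $m_t=n^{t/2}\sqrt{\log n}$ for odd $t$.

**Theorem 2 (Guarantee of the algorithm).** Fix $W$, $\eta$, $\gamma>0$ and $2\le t\le r$. There is a constant $C_0$ such that, if $m\ge C_0m_t$, the algorithm of Section 4 runs in polynomial time, outputs a list of constant size, and achieves $\mathcal E_t(W,\eta)+\gamma$.

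The constant labelings already achieve $1-1/q$. Whether one can do better is decided by a finite linear program.

**Corollary 1 (Breakdown point).** $\mathcal E_t(W,\eta)=1-1/q$ if and only if there is a $t$-blind disguise with a single class, uniform labels and $\mathrm{cost}_\pm\le\eta_\pm$.

The next two corollaries use labels in $\{\pm1\}$.

**Corollary 2 (Hypergraph communities).** Let $r\ge3$, $|\mathcal Y|=1$, $\eta_-<1$ and $W(u)=b+2^{r-1}\mathbf 1[u_1=\dots=u_r]$ with $b\ge0$. For $t\in\{2,3,r\}$, we have $\mathcal E_t<1/2$ if and only if $\eta_+<\kappa_t(1-\eta_-)$, where
$$\kappa_2=\kappa_3=2\lceil r/2\rceil-1,\qquad \kappa_r=2^{r-1}-1.$$

**Corollary 3 (Noisy parities).** Let $\mathcal Y=\{\pm1\}$, $W(u,y)=\frac12(1+\lambda y\prod_ju_j)$ with $0<\lambda\le1$, and $\eta_-=\eta_+=\eta_0$. Then $\mathcal E_r=\frac12\big(1-(1-2\eta_0/\lambda)_+^{1/r}\big)$.

**Remark 1 (Graph regime).** For $r=2$, Theorems 1(a) and 2 meet. They give the optimal error of every graph block model of large constant degree under adversarial edge changes, and show that polynomial time suffices.

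**Remark 2 (Uncorrupted regime).** For $\eta=0$, Corollary 1 says that $\mathcal E_t$ is nontrivial exactly when $W$ has a nonzero correlation of order at most $t$. This recovers the exponent of [2].

**Remark 3 (Sparse hypergraph regime).** In Corollary 2, a balanced labeling produces about $m$ planted hyperedges and $bm$ background hyperedges. Let $r\ge4$, let $b$ be large, and let $C_0n\le m\le n^{2-\epsilon}$. Polynomial time tolerates any number below $2\lceil r/2\rceil-1$ of insertions per surviving planted hyperedge, and under Assumption 1 this constant is optimal. Unlimited time tolerates any number below $2^{r-1}-1$. For $r=10$ the two thresholds are $9$ and $511$, although the uncorrupted problem is easy throughout this range.

For kernels with little background noise, we have the following restricted result. Given a disguise, draw $(c_i,x_i)_{i\le n}$ independently from $\sigma$, and draw $A$ with $P(c_S,x_S,y)$ in place of $W(x_S,y)$. Reveal all classes and the labels of $\lfloor\sqrt n\rfloor$ random items. Call this law $\mathbb P$, and let $\mathbb Q$ be the same law with $P$ replaced by $\bar P=\mathbb E[P\mid C]$. A polynomial-size list computed from $A$ with error below $\mathrm{err}(\sigma)-\gamma$ would distinguish the two laws, by comparison with the revealed labels.

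**Proposition 1 (Low-degree bound).** Fix a $t$-blind disguise, and suppose $m\,d^{(t-1)/2}=o(n^{(t+1)/2})$. Let $p$ be any polynomial of degree at most $d$ in $A$, with coefficients depending arbitrarily on the revealed information. Then $|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|=o(1)\sqrt{\mathbb E_{\mathbb Q}\,p^2}$.

## 4 Proposed Algorithm

The algorithm refines a partition of the items until, within each tuple of classes, the data show no dependence on any $t$ labels. At that point the partition and the data form an approximately blind disguise. Formula (1) then bounds the error of labeling each class by its most common label.

For functions on $[n]^r\times\mathcal Y$, put $\langle f,g\rangle=n^{-r}\sum_{S,y}f(S,y)g(S,y)$, with the corresponding norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Let
$$a=\frac{n^r}{m}A,\qquad a^0=\frac{n^r}{m}A^0,\qquad w(S,y)=W(x_S,y).$$
A partition is a map $c:[n]\to\mathcal C$. Its *boxes* are the sets $\{S:c_S=B\}$ for $B\in\mathcal C^r$. The projection $\Pi_c$ averages each $f(\cdot,y)$ over boxes. For a labeling $z$, the partition $c\vee z$ is $i\mapsto(c_i,z_i)$.

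A *test class* is a compact convex set $\mathcal F=-\mathcal F$ of functions $[n]^t\to[-1,1]$ that contains every product $\prod_j u_j(S_j)$ with $u_j:[n]\to[-1,1]$. Its Rademacher complexity is
$$\mathfrak R(M)=\mathbb E\max_{F\in\mathcal F}\frac1M\sum_{e=1}^M\tau_eF(S^e),$$
where the signs $\tau_e$ and tuples $S^e\in[n]^t$ are independent and uniform. Averaging over subsamples shows that $\mathfrak R$ is nonincreasing.

**Lemma 1.** There is a test class, described by a semidefinite program of polynomial size, with the following property. For every $\theta>0$ there is $C_1$ such that $\mathfrak R(M)\le\theta$ whenever $M\ge C_1m_t$ and $n$ is large.

Define the seminorm
$$\|g\|_c=\max_{|T|=t}\ \sum_{B,y}\ \max_{F\in\mathcal F}\ n^{-r}\sum_{S:\,c_S=B}g(S,y)F(S_T).$$
It can only increase when $c$ is refined.

### 4.1 Algorithm Description

Let $L=2+\max_u\sum_yW(u,y)$ and $D=L+\eta_++1$. Let $\zeta\in(0,1)$ be a small constant. The algorithm gives up if $\|a\|_1>D$. Otherwise it starts from the partition with one class.

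**Phase 1 (Filtering and Smoothing):** Over all $0\le g\le a$ and all real functions $f$, minimize
$$\Psi_c(g,f)=\|a-g\|_1+\zeta^2\|f\|_2^2+\zeta^{-1}\|g-f\|_c.\tag{2}$$
Let $(g_c,f_c)$ be a minimizer. The function $f_c$ is unique by strict convexity. Here $g_c$ is the retained part of the data, and $f_c$ is a spread-out function that the tests cannot tell apart from it.

**Phase 2 (Refinement):** For $z\in[q]^n$, let $V(z)=\|\Pi_{c\vee z}f_c-\Pi_cf_c\|_1$. Either find $z$ with $V(z)>\zeta$, or conclude that $V(z)\le3\zeta$ for every $z$. In the first case, replace $c$ by $c\vee z$ and return to Phase 1.

**Phase 3 (List Output):** Output all labelings that are constant on each class of $c$.

### 4.2 Computational Complexity

Section S3 shows that the number of rounds is bounded by a constant. The objective (2) is convex and is evaluated by semidefinite programming. Since it is strongly convex in $f$, the ellipsoid method finds $f_c$ to any constant accuracy in $\|\cdot\|_2$ in polynomial time.

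Phase 2 uses the following theorem of Frieze and Kannan [15]. Given an array $f$ on $[n]^r$ and a constant $\theta>0$, one can find in polynomial time, with high probability, a linear combination $\tilde f$ of $O(1)$ indicators of product sets such that
$$\Big|n^{-r}\sum_{S\in U_1\times\dots\times U_r}(f-\tilde f)(S)\Big|\le\theta\Big(n^{-r}\sum_Sf(S)^2\Big)^{1/2}\quad\text{for all }U_1,\dots,U_r\subseteq[n].$$
Apply it to each $f_c(\cdot,y)$. We have $\|f_c\|_2\le\sqrt D/\zeta$ by (4) below, and $c\vee z$ has $O(1)$ boxes. For small $\theta$, the resulting approximation $\tilde V$ is therefore within $\zeta$ of $V$ for every $z$.

The value $\tilde V(z)$ depends only on how many items of each label lie in each atom generated by $c$ and the sets of the decomposition. There are polynomially many such counts, so we can maximize $\tilde V$ exactly. We refine if the maximum exceeds $2\zeta$, and stop otherwise.

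The list size and the degree of the running time depend on the fixed parameters, including $\gamma$. We have not tried to make them practical.

## Broader Impact

This work is theoretical. It quantifies how much fabricated data a clustering or rating system can withstand. Its converse also describes optimal ways to fabricate such data, which may be useful for stress-testing these systems.

# Supplementary Material

## S1 List of Underlying Assumptions

- The quantities $q,r,\mathcal Y,W,\eta,\gamma,\epsilon$ are fixed while $n,m\to\infty$.
- Assumption 1 is used only in Section S2.3.
- We use symmetrization, the contraction principle, Massart's finite class bound and the bounded differences inequality [27], as well as Grothendieck's inequality with constant less than $2$.
- We use the matrix Bernstein inequality [28]. For independent centered $N\times N$ matrices with $\|Z_i\|\le\Lambda$, it gives $\mathbb E\|\sum_iZ_i\|\le\sqrt{2v\log 2N}+\frac13\Lambda\log2N$, where $v$ is the larger of $\|\sum_i\mathbb EZ_iZ_i^\top\|$ and $\|\sum_i\mathbb EZ_i^\top Z_i\|$.

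The four lemmas are proved in Appendix A.

## S2 Proof of Theorem 1

### S2.1 Achievability Proof

Take $t=r$ and let $\mathcal F$ be the convex hull of the products. Its extreme points are among the $2^{rn}$ products of sign vectors, so $\mathfrak R(M)\le\sqrt{2rn\log2/M}$. The error analysis in Section S3 applies to every test class for which $\mathfrak R(\lceil m\rceil)$ and $n/m$ are below a suitable constant. This holds when $m\ge C_0n$. ∎

### S2.2 Converse Proof

Choose an $r$-blind disguise with costs at most $\eta_\pm+\gamma/2$ and $\mathrm{err}(\sigma)\ge\mathcal E_r-\gamma/2$. Draw $(c_i,x_i)$ independently from $\sigma$, and give the classes to the adversary.

At each $(S,y)$, the adversary thins the clean observations or adds an independent Poisson number of new ones, so that the mean count becomes $mn^{-r}P(c_S,x_S,y)$. Given $(c,x)$, the total numbers of deletions and insertions are Poisson. By the law of large numbers, their means are $m(\mathrm{cost}_\mp+o(1))$ with high probability. The budgets $\eta+\gamma$ are thus respected with high probability. On the remaining event the adversary does nothing.

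By $r$-blindness, the Poisson data with intensity $P$ are independent of $x$ given $c$. Any labeling computed from them has conditional expected agreement at most $1-\mathrm{err}(\sigma)+o(1)$ with $x$. Hoeffding's inequality and a union bound over $e^{o(n)}$ list members finish the proof. ∎

### S2.3 Computational Converse Proof

Put $k=t+1$ and assume without loss of generality that $\epsilon<1$. We need equations of several arities on one secret. The next lemma derives them from equations of a single arity.

**Lemma 2.** Let $N=\lceil\sqrt n\rceil$. There is a polynomial-time map that takes $N^{k-\epsilon}$ samples of arity $2k$ from Assumption 1. For each $\xi\in\mathbb F_Q^r$ with at least $k$ nonzero entries, it outputs $\Omega(n^{(k-\epsilon)/2})$ pairs $(S,v)$. Up to total variation distance $o(1)$, the following hold.

- In the planted case, there is a uniform $z\in\mathbb F_Q^n$ given which all pairs are independent. Each $S$ is uniform in $[n]^r$. With probability $\rho^r$ we have $v=\xi\cdot z_S$, and otherwise $v$ is uniform.
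- In the null case, all pairs are independent and uniform.

**Choice of the disguise.** Adding the same constant to $W$ and $P$ preserves blindness and costs. Hence $\mathcal E_t(W+b,\eta)$ is nondecreasing in $b$, and it has a limit. After replacing $W$ by $W+b_1$ for a large constant $b_1$, we may fix a $t$-blind disguise with costs at most $\eta_\pm+\gamma/2$ and
$$\mathrm{err}(\sigma)\ge\mathcal E_t(W+b,\eta)-\gamma/2\qquad\text{for all }b\ge0.$$
We may assume that every class has positive probability. Let $\mu_c$ be the law of the label in class $c$.

**Encoding the labels.** Choose a prime $Q\ge8Lrq/\gamma$. Let $G_c:[0,1)\to[q]$ take the value $\ell$ on an interval of length $\mu_c(\ell)$. For uniform $z\in\{0,\dots,Q-1\}$ and independent uniform $U\in[0,1)$, put
$$X=G_c(z/Q),\qquad \tilde X=G_c\big((z+U)/Q\big).$$
Then $\tilde X$ has law $\mu_c$, and $\Pr[X\ne\tilde X]\le q/Q$. Applying this independently in each coordinate, define
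$$\tilde P(B,z,y)=\mathbb E\big[P(B,\tilde X,y)\mid z\big],\qquad B\in\mathcal C^r,\ z\in\mathbb F_Q^r.$$
For $|T|\le t$, blindness shows that $\mathbb E[\tilde P(B,z,y)\mid z_T]$ is constant. Let $\omega=e^{2\pi\mathrm i/Q}$, and let $\Xi$ be the set of vectors in $\mathbb F_Q^r$ with at least $k$ nonzero entries. The Fourier expansion is then
$$\tilde P(B,z,y)=p_{B,y}(0)+\sum_{\xi\in\Xi}\mathrm{Re}\big(p_{B,y}(\xi)\,\omega^{\xi\cdot z}\big),\tag{3}$$
with $p_{B,y}(0)\ge0$ and $|p_{B,y}(\xi)|\le\|P\|_\infty$.

Draw the classes $c_i$ from $\sigma$ and the $z_i$ uniformly, all independently, and set $x_i=G_{c_i}(z_i/Q)$. As in Section S2.2, the adversary changes the intensity from $W(x_S,y)+b$ to $\tilde P(c_S,z_S,y)+b$. By Jensen's inequality, each cost exceeds that of $(\sigma,P)$ by at most
$$\sum_y\mathbb E|W(X,y)-W(\tilde X,y)|\le2Lrq/Q\le\gamma/4.$$
The adversary therefore stays within $\eta+\gamma$ with high probability.

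**Simulating the corrupted data.** The reduction draws the classes itself and takes $z$ from Lemma 2. Put $H=(1+\|P\|_\infty)/\rho^r$. For each $\xi\in\Xi$ and each $y$, it takes a $\mathrm{Poisson}(2Hm)$ number of unused pairs $(S,v)$ of type $\xi$. It outputs the observation $(S,y)$ with probability
$$\frac12+\frac{\mathrm{Re}\big(p_{c_S,y}(\xi)\,\omega^v\big)}{2H\rho^r}\in[0,1].$$
Enough pairs are available with high probability, because $m\le n^{k/2-\epsilon}$.

In the planted case, $\mathbb E[\omega^v\mid S,z]=\rho^r\omega^{\xi\cdot z_S}$. Given $(c,z)$, this step thus produces independent Poisson counts of intensity $H+\mathrm{Re}(p_{c_S,y}(\xi)\omega^{\xi\cdot z_S})$. If $b\ge HQ^r$, the reduction can add further observations with the known nonnegative intensity $b+p_{c_S,y}(0)-H|\Xi|$. By (3), the total intensity is exactly $\tilde P(c_S,z_S,y)+b$.

**From recovery to distinguishing.** Run the estimator on the simulated data. Suppose that its list contains $\hat x$ with error at most $\mathcal E_t(W+b,\eta)-\gamma$. Let $U_{c,\ell}=\{i:c_i=c,\ \hat x_i=\ell\}$. Then
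$$\frac1n\sum_{c,\ell}\ \sum_{i\in U_{c,\ell}}\mathbf 1[G_c(z_i/Q)=\ell]\ge1-\mathrm{err}(\sigma)+\gamma/2.$$
Expand each indicator in the characters of $\mathbb F_Q$. The constant terms contribute at most $1-\mathrm{err}(\sigma)+q/Q+o(1)$, and all coefficients have modulus at most one. Hence, for some $c,\ell$ and some $j\in\mathbb F_Q^*$,
$$\Big|\frac1n\sum_{i\in U_{c,\ell}}\omega^{jz_i}\Big|\ge\gamma':=\frac{\gamma}{4|\mathcal C|qQ}.$$

For every list member and every $(c,\ell,j)$, average $\mathbf 1[S\in U_{c,\ell}^r]\,\omega^v$ over $n$ pairs of type $(j,\dots,j)$ that were not used in the simulation. In the planted case, the mean is $\rho^r\big(\frac1n\sum_{i\in U_{c,\ell}}\omega^{jz_i}\big)^r$. In the null case, it is zero. By Hoeffding's inequality, all these polynomially many averages are within $o(1)$ of their means with high probability.

Declare "planted" if some average has modulus above $(\rho\gamma')^r/2$. This happens with probability $o(1)$ in the null case. In the planted case, its probability is at least the success probability of the estimator minus $o(1)$. By Assumption 1, that success probability tends to zero. ∎

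## S3 Proof of Theorem 2

The first lemma says that every part of the clean data can be replaced by a bounded function, even if that part is chosen adversarially.

**Lemma 3.** Fix $K$ and $\theta>0$. Suppose that $\mathfrak R(\lceil m\rceil)$ and $n/m$ are below a sufficiently small constant. With high probability, every partition $c$ with at most $K$ classes satisfies:

(i) $\|\Pi_{c\vee x}a^0-w\|_1\le\theta$;

(ii) for every $0\le g\le a^0$, there is $0\le h\le w$ with $\|g-h\|_c\le\theta$.

The second lemma turns approximate blindness into exact blindness. Its constant does not depend on the label probabilities, which may be arbitrarily small.

**Lemma 4.** For every $\delta'>0$ there is $\Gamma=\Gamma(\delta',q,r)$ with the following property. Let $X\in[q]^r$ have independent coordinates, let $P_0:[q]^r\to[0,\infty)$, and put
$$\Delta=\sum_{|T|\le t}\mathbb E\big|\mathbb E[P_0\mid X_T]-\mathbb EP_0\big|.$$
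There is $P\ge0$ such that $\mathbb E[P\mid X_T]=\mathbb EP$ for all $|T|\le t$, and $\mathbb E|P-P_0|\le\delta'\,\mathbb EP_0+\Gamma\Delta$.

Set $J=\lceil4D|\mathcal Y|/\zeta^4\rceil$, $K=q^{J^2}$ and $\theta=\zeta^2$. By Lemma 1, Lemma 3 applies once $C_0$ is large. We work on its event. By (i), $\|a\|_1\le L+\theta+\eta_+\le D$, so the algorithm does not give up. Below, the constants in $O(\cdot)$ do not depend on $\zeta$.

Let $\psi(c)=\min\Psi_c$. Comparison with $g=f=0$ gives
$$0\le\psi(c)\le D,\qquad\|f_c\|_2\le\sqrt D/\zeta,\qquad\|g_c-f_c\|_c\le D\zeta.\tag{4}$$

**Step 1 (Termination).** If $c'$ refines $c$, then $\Psi_{c'}\ge\Psi_c$. Strong convexity in $f$ gives
$$\psi(c')\ge\Psi_c(g_{c'},f_{c'})\ge\psi(c)+\zeta^2\|f_{c'}-f_c\|_2^2.\tag{5}$$
Suppose that the algorithm refines $J^2$ times, producing $c^0,\dots,c^{J^2}$. Write $f_l$ and $\Pi_l$ for the corresponding minimizers and projections. By (4), some $l$ satisfies $\psi(c^{l+J})-\psi(c^l)\le D/J$. For $l\le l'<l+J$, inequality (5) then gives
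$$\|f_{l'}-f_l\|_2\le\frac{\zeta}{2\sqrt{|\mathcal Y|}}.$$

The refinement rule and Cauchy–Schwarz give $\|(\Pi_{l'+1}-\Pi_{l'})f_{l'}\|_2>\zeta/\sqrt{|\mathcal Y|}$. The operators $\Pi_{l'+1}-\Pi_{l'}$ are mutually orthogonal projections. Therefore
$$\|f_l\|_2^2\ge\sum_{l'=l}^{l+J-1}\|(\Pi_{l'+1}-\Pi_{l'})f_l\|_2^2>\frac{J\zeta^2}{4|\mathcal Y|}\ge\frac D{\zeta^2},$$
which contradicts (4). So the algorithm stops at a partition $c$ with at most $K$ classes. Write $(g,f)=(g_c,f_c)$.

**Step 2 (The filter keeps the clean data).** Let $g'=(\min(a,a^0)-g)_+$. Then $0\le g'\le a^0$ and $g+g'\le a$. Let $h$ be given by Lemma 3(ii) for $g'$, so that $\|h\|_2\le\|w\|_2\le L$. By optimality,
$$0\le\Psi_c(g+g',f+h)-\Psi_c(g,f)\le-\|g'\|_1+\zeta^2\big(2L\|f\|_2+L^2\big)+\theta/\zeta.$$
By (4), $\|g'\|_1=O(\zeta)$. Combining this with $g\le a$ and the adversary's budgets yields
$$\|(g-a^0)_+\|_1\le\eta_+,\qquad\|(g-a^0)_-\|_1\le\eta_-+O(\zeta).$$
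Put $P_0=\Pi_{c\vee x}\,g$. Jensen's inequality and Lemma 3(i) give
$$\|(P_0-w)_\pm\|_1\le\eta_\pm+O(\zeta).\tag{6}$$

**Step 3 (The retained data are nearly blind).** Let $\Pi_{c,T}$ denote averaging over $S$ conditionally on $(c_S,x_{S_T})$. For $|T|=t$, each indicator $\mathbf 1[x_{S_T}=v]$ is a product, so it lies in $\mathcal F$ together with its negative. Summing over the $q^t$ values of $v$ gives, for every function $\varphi$,
$$\|\Pi_{c,T}\varphi\|_1\le q^t\|\varphi\|_c.$$
Averaging contracts $\|\cdot\|_1$, so the same bound holds for all $|T|\le t$, including $\Pi_{c,\emptyset}=\Pi_c$. The stopping rule gives $V(x)\le3\zeta$. Hence, for all $|T|\le t$,
$$\|(\Pi_{c,T}-\Pi_c)P_0\|_1=\|(\Pi_{c,T}-\Pi_c)g\|_1\le2q^t\|g-f\|_c+V(x)=O(\zeta).\tag{7}$$

**Step 4 (Conclusion).** Let $\sigma$ be the empirical law of the pairs $(c_i,x_i)$. For uniform $S\in[n]^r$, the pairs $(c_{S_j},x_{S_j})$ are independent with law $\sigma$. Since $P_0$ is a nonnegative function of $(c_S,x_S,y)$, the pair $(\sigma,P_0)$ is a disguise. Its costs are bounded by (6).

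By (1), there is $\delta>0$ such that every $t$-blind disguise with costs at most $\eta_\pm+\delta$ has error at most $\mathcal E_t+\gamma$. Apply Lemma 4 with $\delta'=\delta/(2D)$ separately to each box and each $y$. Average over boxes and sum over $y$. Using $\|P_0\|_1\le D$ and (7), we obtain a $t$-blind disguise $(\sigma,P)$ with
$$\|P-P_0\|_1\le\delta/2+\Gamma\cdot O(\zeta).$$

Neither $\delta$ nor $\Gamma$ depends on $\zeta$. For small enough $\zeta$, the costs of $(\sigma,P)$ are therefore at most $\eta_\pm+\delta$, and so $\mathrm{err}(\sigma)\le\mathcal E_t+\gamma$.

The labeling that gives each class its most common true label has error exactly $\mathrm{err}(\sigma)$. It belongs to the output list, which has at most $q^K$ members. ∎

## S4 Proofs of the Corollaries and Proposition 1

**Proof of Corollary 1.** A single uniform class has error $1-1/q$, which is the largest possible value. This proves one direction.

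For the other, take a sequence of $t$-blind disguises with costs at most $\eta_\pm+o(1)$ and error tending to $1-1/q$. By Markov's inequality, all classes outside a set of probability $o(1)$ have label laws within $o(1)$ of uniform. Set $P=0$ on boxes that involve an exceptional class. This preserves blindness and raises the costs by $o(1)$.

Define $P^*(u,y)=q^r\,\mathbb E\big[P(C,X,y)\mathbf 1[X=u]\big]$. The insertion costs are bounded, so these functions are bounded, and we pass to a convergent subsequence. For $|T|\le t$, blindness gives
$$\mathbb E\big[P\,\mathbf 1[X_T=v]\big]=\mathbb E\big[\mathbb E[P\mid C]\Pr(X_T=v\mid C)\big]=(q^{-|T|}+o(1))\,\mathbb EP.$$
The limit is thus $t$-blind under the uniform law. Since $\Pr[X=u]\to q^{-r}$, Jensen's inequality bounds its costs by $\eta_\pm$. ∎

**Proof of Corollary 2.** We apply Corollary 1. For $t\in\{2,3\}$ and for $t=r$, respectively, take
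$$\varphi(u)=\frac{(\sum_ju_j)^2-r}{r^2-r},\qquad\varphi(u)=\frac{2^{r-1}\mathbf 1[u_1=\dots=u_r]-1}{2^{r-1}-1}.$$
In each case, $\varphi$ has mean zero, degree at most $t$, and minimum $-1/\kappa_t$. It attains its maximum $1$ on the constant patterns. Every $t$-blind $P$ satisfies $\mathbb E[P\varphi]=0$, so if $P$ is within budget,
$$1=\mathbb E[(W-P)\varphi]\le\eta_-+\eta_+/\kappa_t.$$

Conversely, remove mass $\eta_-$ evenly from the constant patterns, and add mass $\kappa_t(1-\eta_-)$ evenly on the minimizers of $\varphi$. The resulting $P$ satisfies $\mathbb E[P\varphi]=0$. It is invariant under permutations and under a global sign change. In the first case, these facts force all Fourier coefficients of degrees $1$, $2$ and $3$ to vanish. In the second case, $P$ is constant. ∎

**Proof of Corollary 3.** Let $\beta_c$ be the mean label in class $c$, and let $s=\mathbb E|\beta_{C_1}|=1-2\,\mathrm{err}(\sigma)$. An $r$-blind $P(\cdot,\cdot,y)$ is constant on each box. A random sign $\chi$ satisfies $\min_p\mathbb E|\chi-p|=1-|\mathbb E\chi|$. Applying this to $\chi=\prod_jX_j$ in each box gives
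$$\mathrm{cost}_-+\mathrm{cost}_+\ge\lambda(1-s^r).$$

Now take a class of probability $s$ with constant label, and a class of probability $1-s$ with uniform labels. Let $P=1/2$ on boxes that involve the second class, and $P=W$ otherwise. Both costs equal $\lambda(1-s^r)/2$. Solving for the smallest admissible $s$ gives the formula. ∎

**Proof of Proposition 1.** Condition on the revealed information, which has the same law under $\mathbb P$ and $\mathbb Q$. Where $\bar P=0$, the counts vanish under both laws, and we omit those terms.

For a Poisson variable with null mean $\nu$, the likelihood ratio of mean $\nu+h$ has coefficient $h^j/\sqrt{j!\,\nu^j}$ on the orthonormal polynomial of degree $j$; see [29]. Let $x,x'$ be conditionally independent labelings. By Cauchy–Schwarz and the multinomial theorem, it suffices to show that
$$\sum_{j=1}^d\frac{m^j\,\mathbb E|R|^j}{j!}=o(1),\qquad R=\mathbb E_S\sum_y\frac{(P-\bar P)(c_S,x_S,y)\,(P-\bar P)(c_S,x'_S,y)}{\bar P(c_S,y)}.$$

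Let $\hat\pi$ be the empirical law of $(c_i,x_i,x_i')$. Let $\pi$ have the same class frequencies and, given the class $c$, two independent labels of law $\mu_c$. The quantity $R$ is the integral of a fixed bounded function against $\hat\pi^{\otimes r}$. Expand this product after writing $\hat\pi=\pi+(\hat\pi-\pi)$.

Every term with at most $t$ factors $\hat\pi-\pi$ vanishes. Indeed, integrating the $x$-labels in the other coordinates gives zero by blindness. Hence $|R|=O(\|\hat\pi-\pi\|_1^{t+1})$.

Revealed items contribute $O(n^{-1/2})$ to $\|\hat\pi-\pi\|_1$. Hoeffding's inequality for the other items gives $\mathbb E|R|^j\le(O(j)/n)^{(t+1)j/2}$. Since $j!\ge(j/e)^j$, the sum is at most
$$\sum_{j\ge1}\Big(O\big(m\,d^{(t-1)/2}n^{-(t+1)/2}\big)\Big)^j=o(1).\qquad∎$$

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Put $N=n^{\lfloor t/2\rfloor}$.

**Even $t$.** Write a tuple as $(I,J)\in[N]^2$. Let $\mathcal F$ consist of the functions $\langle\alpha_I,\beta_J\rangle$, where all vectors have norm at most one. Grothendieck's inequality and Massart's bound for $2^{2N}$ sign patterns give $\mathfrak R(M)\le4\sqrt{N\log2/M}$.

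**Odd $t$.** Write a tuple as $(i,I,J)\in[n]\times[N]^2$. Let $\mathcal F$ consist of the functions $\langle\alpha_i,\beta_{IJ}\rangle$, where all vectors have norm at most one and the matrix
$$G_{(I,I'),(J,J')}=\langle\beta_{IJ},\beta_{I'J'}\rangle$$
has nuclear norm at most $N^2$. These constraints on the Gram matrix are semidefinite-representable. Products are included, because scalars $\beta_{IJ}=u_Iv_J$ give $G=(u\otimes u)(v\otimes v)^\top$.

For samples $(i_e,I_e,J_e)$, let $Z=\sum_iZ_i$, where
$$Z_i=\sum_{e\ne e':\ i_e=i_{e'}=i}\tau_e\tau_{e'}\,E_{(I_e,I_{e'}),(J_e,J_{e'})}$$
and $E_{\cdot,\cdot}$ denotes a matrix unit. By Cauchy–Schwarz, every $F\in\mathcal F$ satisfies
$$\sum_e\tau_eF(S^e)\le\sum_i\Big\|\sum_{e:\,i_e=i}\tau_e\beta_{I_eJ_e}\Big\|\le\sqrt{n\,(M+N^2\|Z\|)}.\tag{8}$$

By monotonicity it suffices to take $M=\lceil\sqrt{dn^t}\rceil$, where $d=C_1^2\log n$ and $C_1^2\ge t$. The following three statements, and their counterparts with $J$ in place of $I$, hold with high probability.

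1. No value of $(i,I)$ occurs more than $t+1$ times. The failure probability is $O(nN(d/n)^{(t+2)/2})=o(1)$.
2. No value of $I$ occurs more than $2\sqrt{dn}$ times, by the Chernoff bound.
3. For every $(I,I')$, there are $O(d)$ pairs $e\ne e'$ with $i_e=i_{e'}$, $I_e=I$ and $I_{e'}=I'$.

To prove the third statement, condition on the $I_e$. Reveal $i_e$ one at a time for the at most $4\sqrt{dn}$ samples with $I_e\in\{I,I'\}$. The number of samples that repeat an earlier value is dominated by a binomial variable of mean at most $16d$. It exceeds $32d$ with probability at most $e^{-16d/3}=o(N^{-2})$. By the first statement, each such sample belongs to $O(1)$ of the counted pairs.

Fix tuples for which these statements hold. The $Z_i$ are then independent and centered. Let $\bar Z_i$ be $Z_i$ with all signs set to $1$. Its row and column sums are at most $(t+1)^2$, so $\|Z_i\|\le(t+1)^2$.

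The row and column sums of $\sum_i\bar Z_i$ are $O(d)$. Hence so are those of $\sum_i\bar Z_i\bar Z_i^\top$ and $\sum_i\bar Z_i^\top\bar Z_i$, which dominate the two variance matrices entrywise in absolute value. Matrix Bernstein gives $\mathbb E\|Z\|=O(\sqrt{d\log n}+\log n)$, with constants depending only on $t$.

Substituting into (8), and using $|F|\le1$ on the exceptional event, gives $\mathfrak R(M)=O(C_1^{-1/2})+o(1)$. ∎

### A.2 Proof of Lemma 2

A *stream of type $\xi$* is a sequence of independent equations with coefficient vector $\xi$ and uniform indices in $[N]$. Its *bias* is the probability that the right-hand side is set to its true value rather than drawn uniformly.

Split the input into a constant number of batches and select equations by their coefficients. With high probability, this gives any fixed number of independent streams of arity $2k$, each of length $\Omega(N^{k-\epsilon})$.

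Suppose that streams of all types of arity $\ell$ are available. Write a desired type of arity $\ell+2$ as $(\xi',\xi'')$, where $\xi''$ has $k+1$ entries. Take a stream of type $(\xi',1,\dots,1)$, with $k-1$ ones, which has arity $\ell$. Take also a stream of type $(-1,\dots,-1,\xi'')$ and arity $2k$. Shorten the first stream so that the second is at least twice as long.

Match each equation of the first stream to an unused equation of the second whose first $k-1$ indices equal its last $k-1$ indices. Each of the $N^{k-1}$ possible shared values has expected load $\Omega(N^{1-\epsilon})$. By the Chernoff bound, every equation is matched with high probability.

Add the matched equations. The shared variables cancel and the biases multiply. The matching depends only on the shared indices, so the remaining indices and the noise stay independent. By induction, we obtain streams of all even arities from $2k$ to $2r$, with known biases at least $\rho^r$. Randomly replacing right-hand sides by uniform values makes every bias exactly $\rho^r$.

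Identify $[n]$ with a subset of $[N]^2$. Draw a uniform $s'\in\mathbb F_Q^n$, and define
$$z_{(i,j)}=s_i+s_j+s'_{(i,j)}.$$
Then $z$ is uniform. Given $\xi\in\mathbb F_Q^r$ with $\ell\ge k$ nonzero entries, take a stream of arity $2\ell$ whose type lists each nonzero entry twice.

Read consecutive pairs of indices as elements of $[N]^2$, and discard the equations in which some pair lies outside $[n]$. Fill the other $r-\ell$ positions with uniform items to obtain $S$. Finally, add $\xi\cdot s'_S$ to the right-hand side. This gives the claimed planted law. In the null case, each step preserves independent uniform right-hand sides. ∎

### A.3 Proof of Lemma 3

Generate the clean data as follows. Draw $M\sim\mathrm{Poisson}(Lm)$ independent uniform tuples. Give a tuple $S$ the response $y$ with probability $W(x_S,y)/L$, and otherwise a blank response, on which all functions are taken to vanish.

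With high probability, $M/m=L+o(1)$, and in particular $M\ge m$. Condition on such an $M$, and write $\hat{\mathbb E}$ for the empirical mean. Uniformly over $|\varphi|\le1$,
$$\langle a^0-w,\varphi\rangle=L(\hat{\mathbb E}-\mathbb E)\varphi+o(1).\tag{9}$$

For (i), the norm is the maximum of $\langle a^0-w,\varphi\rangle$ over sign-valued functions of $(c_S,x_S,y)$. Over all partitions there are $O(K^n)$ such functions. Hoeffding's inequality and a union bound apply when $m/n$ is large.

For (ii), let $\mathcal T_c$ be the convex hull of the functions $\varphi(S,y)=F_{c_S,y}(S_T)$, where $|T|=t$ and every $F_{B,y}$ lies in $\mathcal F$. Then $\|g\|_c=\max_{\varphi\in\mathcal T_c}\langle g,\varphi\rangle$. For $0\le g\le a^0$, the minimax theorem gives
$$\min_{0\le h\le w}\|g-h\|_c=\max_{\varphi\in\mathcal T_c}\big(\langle g,\varphi\rangle-\langle w,\varphi_+\rangle\big)\le\max_{\varphi\in\mathcal T_c}\langle a^0-w,\varphi_+\rangle.\tag{10}$$
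The right side does not depend on $g$.

Fix $c$ and let $Y_c=\max_{\varphi\in\mathcal T_c}(\hat{\mathbb E}-\mathbb E)\varphi_+$. By symmetrization and contraction,
$$\mathbb EY_c\le2\sum_{T,B,y}\mathbb E\max_{F\in\mathcal F}\frac1M\sum_e\tau_e\mathbf 1[c_{S^e}=B,\ y^e=y]\,F(S^e_T)\le2^{r+1}K^r|\mathcal Y|\,\mathfrak R(M).$$
The last step holds because deleting terms cannot increase a Rademacher average, by Jensen's inequality.

By hypothesis, we may assume that $\mathbb EY_c\le\theta/(4L)$. The bounded differences inequality then gives
$$\Pr[Y_c>\theta/(2L)]\le\exp\big(-M\theta^2/(8L^2)\big).$$
A union bound over the $K^n$ partitions, together with (9) and (10), proves (ii). ∎

### A.4 Proof of Lemma 4

Implicit constants in this proof depend only on $q$ and $r$. Put $\bar p=\mathbb EP_0$. Fix a small $\beta_0\le1/(2rq)$, and let $\beta_{i+1}=\beta_i^{t+1}$.

There are only $rq$ numbers $\Pr[X_j=\ell]$. Hence, for some $\beta\in\{\beta_0,\dots,\beta_{rq}\}$, none of them lies in $[\beta^{t+1},\beta)$. Call a symbol *rare* at coordinate $j$ if its probability is below $\beta^{t+1}$. Every other symbol has probability at least $\beta$.

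Each coordinate is rare with probability at most $\pi=q\beta^{t+1}$, and $r\pi\le1/2$. Let $\mathcal G$ be the event that no coordinate is rare. Conditioning on one coordinate at a time gives
$$\mathbb E[P_0\mathbf 1_{\mathcal G^c}]\le r(\pi\bar p+\Delta).\tag{11}$$

Obtain $X'$ from $X$ by independently resampling each rare coordinate from its law conditioned on not being rare. Then $X'$ has independent coordinates, and its law is that of $X$ given $\mathcal G$. For $|T|\le t$ and a value $v$ with no rare symbol,
$$\mathbb E[P_0(X')\mid X'_T=v]=\frac{\mathbb E\big[P_0\mathbf 1_{\mathcal G}\mathbf 1[X_T=v]\big]}{\Pr[X_T=v]\ \Pr[\text{no coordinate outside }T\text{ is rare}]}.$$

By (11), the numerator is $\bar p\Pr[X_T=v]+O(\pi\bar p+\Delta)$. The two factors in the denominator are at least $\beta^t$ and $1-r\pi$. All these conditional expectations, including the one for $T=\emptyset$, are therefore within $O(s)$ of $\bar p$, where
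$$s=\beta\bar p+\beta^{-t}\Delta.$$

Let
$$H=\sum_{1\le|T|\le t}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbb E[P_0(X')\mid X'_U]$$
be the sum of the Efron–Stein components of $P_0(X')$ of degrees $1$ to $t$. The constant $\bar p$ cancels in each inner sum, so $\|H\|_\infty=O(s)$ on the support of $X'$. On that support, put $P'=P_0-H+\|H\|_\infty$. Then $P'\ge0$, and $\mathbb E[P'(X')\mid X'_T]$ is constant for $|T|\le t$.

Define $P(X)=\mathbb E[P'(X')\mid X]\ge0$. The coordinates of $X'$ outside $T$ are independent of $(X_T,X'_T)$. It follows that $\mathbb E[P\mid X_T]=\mathbb EP=\bar p+O(s)$ for all $|T|\le t$.

On $\mathcal G$ we have $|P-P_0|=O(s)$. Outside $\mathcal G$, the case $|T|=1$ gives $\mathbb E[P\mathbf 1_{\mathcal G^c}]\le r\pi\,\mathbb EP$. Together with (11), this yields $\mathbb E|P-P_0|=O(s)$.

Finally, $s\le\beta_0\bar p+\beta_{rq}^{-t}\Delta$. Choosing $\beta_0$ small in terms of $\delta'$ completes the proof. ∎
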